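# A sharp lower bound for analysis-type approximations of the anisotropic inf-convolution BV model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the spatio-temporal infimal convolution $F_{\boldsymbol\lambda}\#F_{\boldsymbol\mu}$ of two total variations with positive Lipschitz weights such that $\mu_2=\kappa\lambda_2$, $\kappa>1$. This regularizer is known to be equivalent to a total variation. We determine how closely it can be approximated by an analysis regularizer, that is, by the $\mathrm L^1$ norm of an arbitrary linear transform with values in a Banach space having the Radon–Nikodým property. For constant weights, the smallest ratio of equivalence constants is exactly $(a\kappa-1)/(a+\kappa-2)$, where $a=\max\{1,\lambda_1/\mu_1\}$, and a weighted total variation attains it. For time dependent weights the same holds, with the largest value of $a$, up to terms of order zero. These terms are not needed if $\lambda_1-\mu_1$ does not change sign. The lower bound also applies to linear decompositions of an image sequence and to nonlinear embeddings into scalar $\mathrm L^1$ spaces. It follows from a convexity theorem: if an analysis regularizer is bounded by a multiple of the total variation, then its mean value on high frequency plane waves agrees almost everywhere with a convex function of the wave vector.

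**Key words.** Infimal Convolution Total Variation, Analysis Regularization, $\mathrm L^1$ Distortion, Ornstein's Non-inequality, Sharp Constants

**AMS subject classifications.** 68U10, 46E35, 46B85, 42B15

## 1. Introduction.

This paper deals with the regularizing term in variational models for image sequences,

$$\inf_u\ \mathcal H(g,\mathcal Au)+\mathcal N(u),$$

where $u$ is defined on a space-time cylinder $Q=(0,T)\times\Omega$ and $\mathcal H$ measures the fit to the datum $g$. The simplest choice is a total variation with one weight in space and another in time,

$$F_{\boldsymbol\alpha}(u)=\int_0^T\alpha_1(t)\,\mathrm{TV}_x(u)(t)\,dt+\int_\Omega \mathrm{TV}_t(\alpha_2u)(x)\,dx. \tag{1.1}$$

A single pair of weights cannot suit both the slow and the fast parts of a scene. Building on the infimal convolution of Chambolle and Lions [7], Holler and Kunisch [13] therefore proposed to split the sequence into two differently weighted components; see also [2]. Bergounioux and Papoutsellis [4] studied the version with separate space and time variations and time dependent weights,

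$$\mathcal N(u)=F_{\boldsymbol\lambda}\#F_{\boldsymbol\mu}(u)=\inf_{v\in \mathrm{BV}(Q)}F_{\boldsymbol\lambda}(u-v)+F_{\boldsymbol\mu}(v). \tag{1.2}$$

Their well-posedness theory assumes $\mu_2=\kappa\lambda_2$ and rests on two facts. The infimum in (1.2) is attained [4, Lemma 4.2], and

$$C_1\mathrm{TV}(\lambda_2u)\le \mathcal N(u)\le C_2\mathrm{TV}(\lambda_2u), \tag{1.3}$$

see [4, Proposition 3.2]. For the model weights $\boldsymbol\lambda=(\kappa,1)$, $\boldsymbol\mu=(1,\kappa)$ with $\kappa>1$, their proof gives $C_2/C_1=\sqrt2\,\kappa^2$. So (1.3) says little when the two components are weighted very differently.

One may hope to do much better with a richer comparison functional. Nonlocal total variations, wavelet and shearlet penalties, banks of velocity filters, group norms and nuclear norms are all of the form

$$\mathcal S(u)=\int_Z\|Lu(z)\|_X\,dz, \tag{1.4}$$

where $L$ is linear and the Banach space $X$ has the Radon–Nikodým property. Borrowing the terminology of [10], we call these *analysis regularizers*. Unlike (1.2), they involve no inner minimization. We ask for the least $D$ such that

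$$\mathcal S\le\mathcal N\le D\,\mathcal S \tag{1.5}$$

for some analysis regularizer $\mathcal S$. For $\kappa>1$, we prove in Theorem 5.1 that (1.5) forces

$$D\ \ge\ K:=\frac{a\kappa-1}{a+\kappa-2},\qquad a:=\max\Big\{1,\ \max_{0\le t\le T}\frac{\lambda_1(t)}{\mu_1(t)}\Big\}. \tag{1.6}$$

The value $K$ is attained by (1.1) with the weights $\min\{\lambda_i,\mu_i\}$. This holds exactly if $\lambda_1-\mu_1$ does not change sign, and up to a multiple of $\|u\|_{\mathrm L^1}$ otherwise. For the model weights, $K=(\kappa+1)/2$. In this sense no analysis regularizer approximates the infimal convolution better than a plain weighted total variation. It also follows that, for the model weights, no linear rule $u\mapsto v$ in (1.2) has a better worst-case cost ratio than $v=u/2$.

The obstruction appears on drifting gratings $r^{-1}\sin(r(\tau t+\xi\cdot x))$ with $r\to\infty$. Their cost under $\mathcal N$ is governed by

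$$\min\{\lambda_1|\xi|+\lambda_2|\tau|,\ \mu_1|\xi|+\mu_2|\tau|\},$$

which is not convex in $(\tau,\xi)$ when $\lambda_1>\mu_1$. Our main tool, Theorem 4.1, states that their mean cost under any analysis regularizer bounded by a multiple of $\mathrm{TV}$ agrees almost everywhere with a convex function. No locality, translation invariance or scale invariance is assumed.

To our knowledge, no lower bound for (1.5) over this class was available. The closest results belong to two other areas. In harmonic analysis, Bonami and Poornima [5] deduced from Ornstein's non-inequality [19] that the Fourier multipliers of $\dot{\mathrm W}^{1,1}$ that are homogeneous of degree zero are constant. Kazaniecki and Wojciechowski [16] extended this by proving that all multipliers of this space are continuous. These results rule out pure velocity filters, but concern translation invariant operators only.

In metric geometry, Naor and Schechtman [18], adapting an argument of Kislyakov, showed that the planar transportation norm does not embed into $\mathrm L^1$. Gartland and Ostrovskii [11] recently found the sharp logarithmic order of its distortion on planar grids; see [12] for higher dimensions. That norm is formally related to ours. For the model weights in one space dimension, keeping only the terms of order $\kappa$ in (1.2) gives a transportation norm of $\partial_t\partial_xu$. However, $\mathcal N$ has finite distortion, and our aim is its exact value, in every dimension and for vector valued targets.

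Our proof borrows three ideas. The reduction of homogeneous multipliers to Ornstein's theorem in Lemma 4.3 is the idea of [5]. The representation of operators on $\mathrm L^1$ by measures, split into atomic and diffuse parts, is classical; see Kalton [14]. Blowing up the individual coordinates of an $\mathrm L^1$-valued map is in the spirit of Cheeger and Kleiner [8].

Outline of the paper: Section 2 collects the classical results that we use. In Section 3 we prove the upper bound, evaluate $\mathcal N$ on plane waves and define analysis regularizers. Section 4 contains the convexity theorem, and Section 5 the lower bound and its consequences.

## 2. Preliminaries.

Let $\Omega\subset\mathbb R^d$, $d\ge1$, be a bounded connected open set with smooth boundary. Set $Q=(0,T)\times\Omega$ and $n=d+1\ge 2$. Points are written $y=(t,x)$ and wave vectors $\zeta=(\tau,\xi)$. We denote by $|\cdot|$ the Euclidean norm, by $\mathbb S$ the unit sphere of $\mathbb R^n$ with surface measure $d\theta$, and by $dU$ the Haar probability on $O(n)$. For functions of bounded variation we refer to [1].

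For a Schwartz function $\psi$ on $\mathbb R^n$ and a finite measure $m$ on $\mathbb R$, our Fourier conventions are

$$\psi(y)=\int\hat\psi(\zeta)e^{i\zeta\cdot y}d\zeta,\qquad \hat m(r)=\int e^{irs}dm(s).$$

We write $\operatorname{mean}_r g(r)=\lim_{R\to\infty}\frac1R\int_0^Rg(r)\,dr$ when this limit exists and is finite. It is then also the limit of $\int_1^2g(j\rho)\,d\rho$ as $j\to\infty$.

A Banach space $X$ has the *Radon–Nikodým property* (RNP) if, for every finite measure $\nu$, each linear contraction $\mathrm L^1(\nu)\to X$ has the form $h\mapsto\int hq\,d\nu$ with $q$ strongly measurable and $\|q\|\le1$. Reflexive spaces and separable dual spaces have the RNP, and it passes to closed subspaces [9, Chapter III].

**Theorem 2.1.** *The following classical results hold.*

*(a) (Ornstein [19]; see also [17].) Let $P,P^1,\dots,P^N$ be real homogeneous polynomials of the same degree on $\mathbb R^n$, with $P\notin\operatorname{span}\{P^i\}$. There is no constant $C$ such that $\|P(\partial)\phi\|_{1}\le C\sum_i\|P^i(\partial)\phi\|_{1}$ for all $\phi\in\mathcal C_c^\infty(\mathbb R^n)$.*

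*(b) (Wiener; see [15, Chapter VI].) Every finite signed measure $m$ on $\mathbb R$ satisfies $\operatorname{mean}_r|\hat m(r)|^2=\sum_s|m(\{s\})|^2$.*

*(c) (Bretagnolle, Dacunha-Castelle and Krivine [6].) A real normed space is linearly isometric to a subspace of some $\mathrm L^1$ space if and only if its norm has negative type, that is, $\sum_{i,k}c_ic_k\|u_i-u_k\|\le0$ for all finite families with $\sum_ic_i=0$.*

We also need two facts about spherical harmonics; the standard properties used below are in [20, Chapter IV]. Fix $e\in\mathbb S$. Let $P_\ell$ be the zonal harmonic polynomial of degree $\ell$ with pole $e$ and $P_\ell(e)=1$. On $\mathbb S$ we write $P_\ell(\theta)=G_\ell(e\cdot\theta)$.

**Lemma 2.1.** *(a) If $Y$ is a real spherical harmonic of degree $\ell$ and $c\in\mathrm L^1(\mathbb S)$, then for every $\theta\in\mathbb S$*

$$\int_{O(n)}Y(Ue)\,c(U\theta)\,dU=\Big(\frac1{|\mathbb S|}\int_{\mathbb S}cY\Big)P_\ell(\theta).$$

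*(b) For each odd $\ell\ge3$ there are $\phi_{\ell,k}\in\mathcal C_c^\infty(\mathbb R^n)$ such that, with $\psi_{\ell,k}=\Delta^{(\ell-1)/2}\phi_{\ell,k}$,*

$$\|P_\ell(\partial)\phi_{\ell,k}\|_1=1,\qquad \lim_{k\to\infty}\|\nabla\psi_{\ell,k}\|_1=0 .$$

*Proof.* (a) Replace $U$ by $UU'$ and average over all $U'\in O(n)$ that fix $\theta$. As a function of $e$, the average of $Y(UU'e)$ is a zonal harmonic with pole $\theta$, whose value at the pole is $Y(U\theta)$. Hence it equals $Y(U\theta)G_\ell(e\cdot\theta)$. The identity follows because $U\theta$ is uniformly distributed on $\mathbb S$.

(b) A nonzero harmonic polynomial is not divisible by $|\zeta|^2$. So $P_\ell$ is not in the span of the polynomials $\zeta_i|\zeta|^{\ell-1}$, and Theorem 2.1(a) applies. □

## 3. The regularizers.

### 3.1. The inf-convolution regularizer.

Throughout, we assume that

$$\lambda_i,\mu_i\ \text{ are positive and Lipschitz on }[0,T],\qquad \mu_2=\kappa\lambda_2\ \text{ for a constant }\kappa>1. \tag{3.1}$$

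Apart from $\kappa>1$, these are the assumptions of [4]. The case $\kappa<1$ reduces to (3.1) by exchanging $\boldsymbol\lambda$ and $\boldsymbol\mu$. We leave out $\kappa=1$, where both components have the same temporal weight. We define $\mathcal N$ by (1.2), define $a$ and $K$ by (1.6), and put $\boldsymbol\lambda\wedge\boldsymbol\mu=(\min\{\lambda_1,\mu_1\},\lambda_2)$.

**Proposition 3.1 (Upper bound).** *Under (3.1), there is $C\ge0$ such that for every $u\in\mathrm{BV}(Q)$*

$$F_{\boldsymbol\lambda\wedge\boldsymbol\mu}(u)\le\mathcal N(u)\le K\,F_{\boldsymbol\lambda\wedge\boldsymbol\mu}(u)+C\|u\|_{\mathrm L^1(Q)}.$$

*If $\lambda_1-\mu_1$ does not change sign, one may take $C=0$, and the upper bound is achieved with $v=\frac{a-1}{a+\kappa-2}\,u$ in (1.2).*

*Proof.* The functional $F_{\boldsymbol\lambda\wedge\boldsymbol\mu}$ is subadditive and lies below both $F_{\boldsymbol\lambda}$ and $F_{\boldsymbol\mu}$. This gives the first inequality.

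For $s\ge1$ let $\vartheta(s)=\frac{s-1}{s+\kappa-2}\in[0,1)$. Then

$$(1-\vartheta(s))s+\vartheta(s)=1-\vartheta(s)+\kappa\vartheta(s)=\frac{s\kappa-1}{s+\kappa-2}. \tag{3.2}$$

The last expression increases with $s$ and equals $K$ at $s=a$. Set $\beta(t)=\vartheta(\max\{1,\lambda_1(t)/\mu_1(t)\})$, which is Lipschitz. By (3.2),

$$(1-\beta)\lambda_1+\beta\mu_1\le K\min\{\lambda_1,\mu_1\},\qquad 1-\beta+\kappa\beta\le K. \tag{3.3}$$

The product rule now gives

$$F_{\boldsymbol\lambda}((1-\beta)u)+F_{\boldsymbol\mu}(\beta u)\le KF_{\boldsymbol\lambda\wedge\boldsymbol\mu}(u)+(1+\kappa)\|\beta'\|_\infty\|\lambda_2u\|_{\mathrm L^1(Q)} .$$

If $\lambda_1\ge\mu_1$ everywhere, or $\lambda_1\le\mu_1$ everywhere, then (3.3) also holds for the constant $\beta=\vartheta(a)$, and the last term vanishes. □

Next we evaluate $\mathcal N$ on plane waves. We use the notation

$$\sigma_{r,\zeta}(y)=\frac{\sin(r\zeta\cdot y)}r,\qquad |\zeta|_{\boldsymbol\alpha}=\alpha_1(t)|\xi|+\alpha_2(t)|\tau|,\qquad \omega(t,\zeta)=\min\{|\zeta|_{\boldsymbol\lambda},|\zeta|_{\boldsymbol\mu}\}.$$

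**Proposition 3.2 (Cost of plane waves).** *Assume (3.1) and let $0\le\chi\in\mathcal C_c^\infty(Q)$. For every $\zeta\in\mathbb R^n$,*

$$\lim_{r\to\infty}\mathcal N(\chi\sigma_{r,\zeta})=\omega_\chi(\zeta):=\frac2\pi\int_Q\chi(y)\,\omega(t,\zeta)\,dy .$$

*Proof.* We may assume $\zeta\ne0$. Write $u_r=\chi\sigma_{r,\zeta}$. For every Lipschitz $\beta:[0,T]\to[0,1]$,

$$F_{\boldsymbol\lambda}((1-\beta)u_r)+F_{\boldsymbol\mu}(\beta u_r)=\int_Q\chi\,|\cos(r\zeta\cdot y)|\,\big((1-\beta)|\zeta|_{\boldsymbol\lambda}+\beta|\zeta|_{\boldsymbol\mu}\big)dy+O(1/r).$$

Let $r\to\infty$, and then let $\beta$ approach the indicator of $\{t:|\zeta|_{\boldsymbol\mu}<|\zeta|_{\boldsymbol\lambda}\}$. We obtain $\limsup\mathcal N(u_r)\le\omega_\chi(\zeta)$.

For the converse, choose for $r\ge1$ a function $v_r$ with

$$F_{\boldsymbol\lambda}(u_r-v_r)+F_{\boldsymbol\mu}(v_r)\le\mathcal N(u_r)+1/r.$$

As in [4, Lemma 4.2], subtracting a multiple of $1/\mu_2$ from $v_r$ changes neither term, so we may assume $\int_Q\mu_2v_r=0$. We have $\mathrm{TV}(\mu_2v_r)\le CF_{\boldsymbol\mu}(v_r)$ by [4, Theorem 3.1]. The Poincaré–Wirtinger inequality then shows that $(\mu_2v_r)$ is bounded in $\mathrm{BV}(Q)$. Hence the families $(v_r)$ and $(u_r-v_r)$ are relatively compact in $\mathrm L^1(Q)$.

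Let $w\in\mathrm{BV}(Q)$ and $\boldsymbol\alpha\in\{\boldsymbol\lambda,\boldsymbol\mu\}$. For every Lipschitz field $(\varphi_0,\varphi)$ with compact support in $Q$ and $|\varphi_0|,|\varphi|\le1$, the dual definitions of $\mathrm{TV}_t$ and $\mathrm{TV}_x$ give

$$F_{\boldsymbol\alpha}(w)\ge-\int_Qw\,(\alpha_2\partial_t\varphi_0+\alpha_1\operatorname{div}_x\varphi)\,dy.$$

Take $\eta\in\mathcal C_c^\infty(Q;[0,1])$ equal to $1$ on $\operatorname{supp}\chi$, and a smooth $2\pi$-periodic function $h$ with mean zero and $|h|\le1$. Choose

$$(\varphi_0,\varphi)=h(r\zeta\cdot y)\,\frac{\eta\,\omega}{|\zeta|_{\boldsymbol\alpha}}\Big(\operatorname{sign}\tau,\frac{\xi}{|\xi|}\Big),$$

where $\xi/|\xi|$ is read as $0$ if $\xi=0$. We get

$$F_{\boldsymbol\alpha}(w)\ge-r\int_Qw\,\eta\,\omega\,h'(r\zeta\cdot y)\,dy-\int_Qw\,e_{\boldsymbol\alpha}\,h(r\zeta\cdot y)\,dy,$$

with $e_{\boldsymbol\alpha}\in\mathrm L^\infty(Q)$ independent of $r$ and $w$. Since $h(r\zeta\cdot y)\to0$ weakly-$*$ in $\mathrm L^\infty(Q)$, the last integral tends to zero uniformly for $w$ in a compact subset of $\mathrm L^1(Q)$. The first integral does not involve $\boldsymbol\alpha$. Adding the inequalities for $(\boldsymbol\lambda,u_r-v_r)$ and $(\boldsymbol\mu,v_r)$ therefore yields

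$$\liminf_{r\to\infty}\mathcal N(u_r)\ge-\lim_{r\to\infty}\int_Q\chi\,\omega\,\sin(r\zeta\cdot y)\,h'(r\zeta\cdot y)\,dy=\Big(\frac1{2\pi}\int_0^{2\pi}h(s)\cos s\,ds\Big)\int_Q\chi\,\omega\,dy.$$

It remains to let $h$ approach $\operatorname{sign}(\cos)$. □

### 3.2. Analysis regularizers.

**Definition 3.1.** *An analysis regularizer is a functional $\mathcal S(u)=\|Lu\|_{\mathrm L^1(Z;X)}$ on $\mathcal C_c^\infty(Q)$. Here $(Z,dz)$ is a $\sigma$-finite measure space, $X$ is a real Banach space with the RNP, and $L:\mathcal C_c^\infty(Q)\to\mathrm L^1(Z;X)$ is linear.*

The functional $F_{\boldsymbol\alpha}$ is an example, with $Z=Q$, $Lu=(\partial_t(\alpha_2u),\alpha_1\nabla_xu)$ and $X=\mathbb R\times\mathbb R^d$ normed by $|\tau|+|\xi|$. Nonlocal total variations correspond to $Z=Q\times Q$, and frame penalties to a countable $Z$. Taking for $Z$ a single point gives $\mathrm L^p$ norms with $1<p<\infty$. It also gives nuclear norms, since the trace class on a separable Hilbert space is a separable dual. The class is closed under finite sums.

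## 4. Convexity on plane waves.

In this section we fix $\chi\in\mathcal C_c^\infty(Q)$ and an analysis regularizer such that, for some constant $C_0$,

$$\mathcal S(u)\le C_0\|\nabla u\|_{\mathrm L^1(Q)}\qquad\forall u\in\mathcal C_c^\infty(Q). \tag{4.1}$$

We show that almost every coordinate $u\mapsto Lu(z)$ acts on generic high frequency plane waves like a summable family of first derivatives at points. Convexity will follow from this description.

### 4.1. Pointwise kernels.

Let $B\supset Q$ be a ball, and let $I$ be a closed cube containing $\overline B$ in its interior. For $u\in\mathcal C^\infty(\mathbb R^n)$ set $L_0u=L(\chi(u-u_B))$, where $u_B$ is the mean of $u$ on $B$. By (4.1) and the Poincaré–Wirtinger inequality, there is $M$ such that

$$\|L_0u\|_{\mathrm L^1(Z;X)}\le M\|\nabla u\|_{\mathrm L^1(B)}. \tag{4.2}$$

We call *kernel* a linear map $f:\mathcal C^\infty(\mathbb R^n)\to X$ such that $f(1)=0$ and $\|f(u)\|\le C_f\|u\|_{\mathcal C^{n+2}(I)}$ for some $C_f$.

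We measure a kernel by its response to flat edges and to small bumps. Fix a smooth nondecreasing function $\Theta$ that equals $0$ on $(-\infty,-1]$ and $1$ on $[1,\infty)$, and let $\Theta_j(s)=\Theta(js)$ for $j\in\mathbb N$. For $\theta\in\mathbb S$ and a real Schwartz function $\psi$, define

$$\begin{aligned}
g_j(\theta,s)&=f\big(y\mapsto\Theta_j(\theta\cdot y-s)\big), & A_f(\theta)&=\liminf_{j\to\infty}\int_{\mathbb R}\|g_j(\theta,s)\|\,ds,\\
W_j\psi(w)&=f\big(y\mapsto j^{-1}\psi(jy-w)\big), & \Lambda_f(\psi)&=\liminf_{j\to\infty}\int_{\mathbb R^n}\|W_j\psi(w)\|\,dw .
\end{aligned}$$

Let $\psi_0(y)=e^{-|y|^2}$, and let $\psi_{\ell,k}$ be as in Lemma 2.1. We say that $f$ is *admissible* if

$$\int_{\mathbb S}A_f\,d\theta<\infty,\qquad \Lambda_f(\psi_0)<\infty,\qquad \inf_k\int_{O(n)}\Lambda_f(\psi_{\ell,k}\circ U^{-1})\,dU=0\ \text{ for all odd }\ell\ge3. \tag{4.3}$$

**Lemma 4.1 (Kernel representation).** *There are admissible kernels $f_z$, $z\in Z$, with values in a fixed separable closed subspace of $X$, such that for each $u$ the map $z\mapsto f_z(u)$ is a measurable representative of $L_0u$. Moreover,*

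$$\int_ZA_{f_z}(\theta)\,dz\le M|B|\qquad\forall\theta\in\mathbb S. \tag{4.4}$$

*Proof.* Take a smooth cutoff $\eta$, supported in the interior of $I$ and equal to $1$ on $B$. Expand $\eta u=\sum_{k\in\mathbb Z^n}u_ke_k$ in the real trigonometric basis of $I$. We have

$$|u_k|\le C(1+|k|)^{-n-2}\|u\|_{\mathcal C^{n+2}(I)},\qquad \|L_0e_k\|_{\mathrm L^1(Z;X)}\le C|k|.$$

Choose measurable, separably valued representatives of the $L_0e_k$. The function $\sum_k(1+|k|)^{-n-2}\|L_0e_k(z)\|$ is integrable, hence finite almost everywhere. Where it is finite, put $f_z(u)=\sum_ku_kL_0e_k(z)$. The Fourier series converges to $u$ in $\mathcal C^1(\overline B)$, so (4.2) gives $f_z(u)=L_0u(z)$ almost everywhere, for each $u$. In particular $f_z(1)=0$ almost everywhere. We set $f_z=0$ on the exceptional null set.

Since $f_z(u)$ is measurable in $z$ and continuous in $u$, all the integrands below are jointly measurable. By (4.2) and Fubini's theorem, the functions $g_j$ and $W_j\psi$ associated with $f_z$ satisfy

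$$\int_Z\!\int_{\mathbb R}\|g_j(\theta,s)\|\,ds\,dz\le M\int_B\!\int_{\mathbb R}\Theta_j'(\theta\cdot y-s)\,ds\,dy=M|B|,$$

$$\int_Z\!\int_{\mathbb R^n}\|W_j\psi(w)\|\,dw\,dz\le M\int_B\!\int_{\mathbb R^n}|\nabla\psi(jy-w)|\,dw\,dy=M|B|\,\|\nabla\psi\|_1 .$$

Fatou's lemma gives (4.4) and $\int_Z\Lambda_{f_z}(\psi)\,dz\le M|B|\|\nabla\psi\|_1$. The first two conditions in (4.3) follow for almost every $z$. So does the third, because

$$\int_Z\inf_k\int_{O(n)}\Lambda_{f_z}(\psi_{\ell,k}\circ U^{-1})\,dU\,dz\le M|B|\inf_k\|\nabla\psi_{\ell,k}\|_1=0.$$

We set $f_z=0$ on one further null set. □

From now on we may assume that $X$ is separable. For $H\in\mathcal C^\infty(\mathbb R)$, we denote by $H^\theta$ the ridge function $y\mapsto H(\theta\cdot y)$.

**Lemma 4.2 (Ridge measures).** *Let $f$ be a kernel with $A_f(\theta)<\infty$. There are a compactly supported positive measure $\nu$ on $\mathbb R$ with $\nu(\mathbb R)\le A_f(\theta)$ and a strongly measurable $q:\mathbb R\to X$ with $\|q\|\le1$, such that $m_\theta=q\nu$ satisfies*

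$$f(H^\theta)=\int_{\mathbb R}H'\,dm_\theta\qquad\forall H\in\mathcal C^\infty(\mathbb R). \tag{4.5}$$

*Proof.* Let $R_0=\max_I|y|$. Since $f(1)=0$, we have $g_j(\theta,s)=0$ for $|s|\ge R_0+1$. Put

$$H_j=\int_{-R_0-1}^{R_0+1}H'(s)\,\Theta_j(\cdot-s)\,ds.$$

On $[-R_0,R_0]$ we have $H_j'=H'*\Theta_j'$, which converges to $H'$ with all its derivatives. Hence

$$f(H^\theta)=\lim_jf(H_j^\theta)=\lim_j\int H'(s)\,g_j(\theta,s)\,ds.$$

Let $\nu$ be a weak-$*$ limit of the measures $\|g_j(\theta,s)\|\,ds$ along a subsequence that realizes $A_f(\theta)$. Then $\|f(H^\theta)\|\le\int|H'|\,d\nu$. Thus $H'\mapsto f(H^\theta)$ extends to a contraction $\mathrm L^1(\nu)\to X$, and the RNP provides $q$. □

Note that (4.5) determines $m_\theta$ uniquely.

### 4.2. Atoms of the ridge measures.

In this subsection $f$ is an admissible kernel with values in $\mathbb R$, extended to complex functions by linearity. By (4.5), the signed measures $m_\theta$ depend weakly-$*$ measurably on $\theta$. By (4.3), $m=d\theta\otimes m_\theta$ is a finite measure on $\mathbb S\times\mathbb R$.

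Formula (4.5) gives $f(y\mapsto e^{ir\theta\cdot y})=ir\,\hat m_\theta(r)$. The Fourier inversion integral for $\psi(j\,\cdot-w)$ converges in $\mathcal C^{n+2}(I)$, so that

$$\begin{aligned}
W_j\psi(w)&=i\int_{\mathbb R^n}|\zeta|\,\hat\psi(\zeta)\,\hat m_{\zeta/|\zeta|}(j|\zeta|)\,e^{-i\zeta\cdot w}d\zeta\\
&=\int_{\mathbb S\times\mathbb R}h_\psi(\theta,js-\theta\cdot w)\,dm(\theta,s),
\end{aligned} \tag{4.6}$$

where $h_\psi(\theta,s)=i\int_0^\infty\rho^n\hat\psi(\rho\theta)e^{i\rho s}d\rho$. The function $h_\psi$ is bounded, and tends to zero as $|s|\to\infty$ by the Riemann–Lebesgue lemma.

We first identify the mass carried by the hyperplanes through a given point.

**Lemma 4.3 (Blow-up at a point).** *For every $y\in\mathbb R^n$ there is $b_y\in\mathbb R^n$ such that*

$$m_\theta(\{\theta\cdot y\})=b_y\cdot\theta\quad\text{for a.e. }\theta\in\mathbb S.$$

*Moreover $\sum_y|b_y|<\infty$. In particular, $E=\{y:b_y\ne0\}$ is countable.*

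*Proof.* Let $c_y(\theta)=m_\theta(\{\theta\cdot y\})$, so that $c_y\in\mathrm L^1(\mathbb S)$. By (4.5), $m_{-\theta}$ is minus the image of $m_\theta$ under $s\mapsto-s$. Hence $c_y$ is odd. For $c\in\mathrm L^1(\mathbb S)$ define

$$\mathcal M_c\psi(w)=\int_{\mathbb S}c(\theta)\,h_\psi(\theta,-\theta\cdot w)\,d\theta=i\int_{\mathbb R^n}|\zeta|\,c(\zeta/|\zeta|)\,\hat\psi(\zeta)\,e^{-i\zeta\cdot w}d\zeta .$$

By (4.6) and dominated convergence, for every $w$,

$$W_j\psi(jy+w)=\int h_\psi\big(\theta,j(s-\theta\cdot y)-\theta\cdot w\big)\,dm\ \longrightarrow\ \mathcal M_{c_y}\psi(w).$$

Fatou's lemma gives $\|\mathcal M_{c_y}\psi\|_1\le\Lambda_f(\psi)$.

Let $Y$ be a real spherical harmonic of odd degree $\ell\ge3$, and set $\gamma=|\mathbb S|^{-1}\int c_yY$. A change of variables shows that $\mathcal M_{c\circ U}\psi(w)=\mathcal M_c(\psi\circ U^{-1})(Uw)$. Lemma 2.1(a) therefore gives

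$$|\gamma|\,\|\mathcal M_{P_\ell}\psi\|_1\le\|Y\|_\infty\int_{O(n)}\Lambda_f(\psi\circ U^{-1})\,dU.$$

For $\psi=\psi_{\ell,k}$ we have

$$\mathcal M_{P_\ell}\psi_{\ell,k}(w)=i^\ell\int P_\ell(\zeta)\,\hat\phi_{\ell,k}(\zeta)\,e^{-i\zeta\cdot w}d\zeta=(P_\ell(\partial)\phi_{\ell,k})(-w),$$

which has $\mathrm L^1$ norm one. The last condition in (4.3) now forces $\gamma=0$. Being odd, $c_y$ is thus orthogonal to all spherical harmonics of degree other than one. Hence it is linear.

If $y_1,\dots,y_N$ are distinct, then the numbers $\theta\cdot y_i$ are distinct for almost every $\theta$. Therefore $\sum_i\|c_{y_i}\|_{\mathrm L^1(\mathbb S)}\le\int_{\mathbb S}A_f\,d\theta$. Since $\|c_y\|_{\mathrm L^1(\mathbb S)}$ is a fixed positive multiple of $|b_y|$, the summability follows. □

The next lemma shows that, in almost every direction, all atoms come from the points of $E$.

**Lemma 4.4 (No other atoms).** *For almost every $\theta\in\mathbb S$, the measure*

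$$m'_\theta=m_\theta-\sum_{y\in E}(b_y\cdot\theta)\,\delta_{\theta\cdot y}$$

*has no atoms.*

*Proof.* Let $m'=d\theta\otimes m'_\theta$. Define $W'_j$ by (4.6), with $m'$ in place of $m$ and $\psi=\psi_0$. Then

$$W_j'(w)=W_j\psi_0(w)-\sum_{y\in E}b_y\cdot\nabla\psi_0(jy-w),$$

and consequently

$$\liminf_j\|W'_j\|_1\le\Lambda_f(\psi_0)+\|\nabla\psi_0\|_1\sum_y|b_y|<\infty. \tag{4.7}$$

We claim that $\|W_j'\|_\infty\to0$. Otherwise there are points $y_j$ such that, along a subsequence,

$$W_j'(jy_j)=\int h_{\psi_0}\big(\theta,j(s-\theta\cdot y_j)\big)\,dm'(\theta,s)$$

stays away from zero. Passing to a further subsequence, we are in one of two cases.

- The points $y_j$ converge to some $y$. For almost every $\theta$ we have $\theta\cdot y'\ne\theta\cdot y$ for all $y'\in E\setminus\{y\}$, and so $m'_\theta(\{\theta\cdot y\})=0$ by Lemma 4.3. Thus $s\ne\theta\cdot y$ holds $|m'|$-almost everywhere.
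- We have $|y_j|\to\infty$ and $y_j/|y_j|\to\theta_0$. The set $\{\theta\cdot\theta_0=0\}$ is $|m'|$-negligible, and outside it $|\theta\cdot y_j|\to\infty$.

In both cases $j|s-\theta\cdot y_j|\to\infty$ for $|m'|$-almost every $(\theta,s)$. Dominated convergence gives a contradiction, and the claim is proved.

With (4.7) we obtain $\liminf_j\|W_j'\|_2=0$. By the first line of (4.6), $W_j'$ is the Fourier transform of an integrable function. That function is in $\mathrm L^2$ whenever $W'_j$ is, and Plancherel's theorem applies. Since $\hat\psi_0$ is bounded below on $\{1\le|\zeta|\le2\}$, we get

$$\int_{\mathbb S}\int_1^2|\hat m'_\theta(j\rho)|^2\,d\rho\,d\theta\le C\|W'_j\|_2^2 .$$

By Theorem 2.1(b), the inner integral converges to $\sum_s|m'_\theta(\{s\})|^2$. By Fatou's lemma, this sum vanishes for almost every $\theta$. □

### 4.3. The convexity theorem.

We return to kernels with values in $X$.

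**Lemma 4.5.** *For every admissible kernel $f$ there is a seminorm $p_f$ on $\mathbb R^n$ such that*

$$\operatorname{mean}_r\|f(\sigma_{r,\zeta})\|=p_f(\zeta)\quad\text{for a.e. }\zeta\in\mathbb R^n.$$

*Proof.* Let $(x_k^*)$ be a sequence in the unit ball of $X^*$ that separates points. Each $x_k^*\circ f$ is an admissible scalar kernel, with ridge measures $x_k^*\circ m_\theta$. Lemma 4.3 provides vectors $b_{k,y}$ and countable sets $E_k$. Let $E=\bigcup_kE_k$, and let $\Gamma$ be the countable additive group generated by $E$.

Call $\theta\in\mathbb S$ *generic* if the following hold:

- $A_f(\theta)<\infty$;
- $\theta$ is orthogonal to no nonzero element of $\Gamma$;
- the conclusion of Lemma 4.4 holds at $\theta$ for every $x_k^*\circ f$.

Almost every $\theta$ is generic. For such $\theta$, the numbers $\theta\cdot y$, $y\in E$, are distinct, they include all the atoms of $m_\theta$, and

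$$x_k^*\big(m_\theta(\{\theta\cdot y\})\big)=b_{k,y}\cdot\theta\qquad\forall k,\ \forall y\in E. \tag{4.8}$$

Choose a basis $\theta_1,\dots,\theta_n$ of generic directions. Define linear maps $J_y:\mathbb R^n\to X$ by $J_y\theta_i=m_{\theta_i}(\{\theta_i\cdot y\})$. Since $\sum_{y\in E}\|J_y\theta_i\|\le A_f(\theta_i)$, we have $\sum_{y\in E}\|J_y\|<\infty$. By (4.8), $x_k^*(J_y\zeta)=b_{k,y}\cdot\zeta$ for all $\zeta$. Hence $m_\theta(\{\theta\cdot y\})=J_y\theta$ for every generic $\theta$.

Fix a generic $\theta$. Write $m_\theta=q\nu$ as in Lemma 4.2, and let $\nu^c$ be the nonatomic part of $\nu$. By (4.5),

$$f(\sigma_{r,\theta})=\sum_{y\in E}\cos(r\theta\cdot y)\,J_y\theta+\int\cos(rs)\,q(s)\,d\nu^c(s). \tag{4.9}$$

The norm of the last term has mean zero. When $q$ is a simple function, this follows from Theorem 2.1(b) and the Cauchy–Schwarz inequality. The general case follows by approximating $q$ in $\mathrm L^1(\nu^c;X)$, which gives an error uniform in $r$.

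We now show that, for each $\zeta\in\mathbb R^n$, the quantity

$$p_f(\zeta):=\operatorname{mean}_r\Big\|\sum_{y\in E}\cos(r\theta\cdot y)\,J_y\zeta\Big\| \tag{4.10}$$

exists and does not depend on the generic direction $\theta$. By uniform convergence, it suffices to treat a sum over a finite set $E'\subset E$. The norm is then a continuous function on the torus $(\mathbb R/2\pi\mathbb Z)^{E'}$, evaluated at $(r\theta\cdot y)_{y\in E'}$. By density of trigonometric polynomials, it suffices to treat characters. These take the values $e^{ir\theta\cdot\gamma}$ with $\gamma\in\Gamma$ independent of $\theta$. For every generic $\theta$, the mean is $1$ if $\gamma=0$ and $0$ otherwise, as required.

Formula (4.10), with one fixed $\theta$, shows that $p_f$ is a seminorm. By (4.9), $\operatorname{mean}_r\|f(\sigma_{r,\theta})\|=p_f(\theta)$ for all generic $\theta$. The identity $\sigma_{r,\rho\theta}=\rho\,\sigma_{\rho r,\theta}$ extends this to their positive multiples. □

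**Theorem 4.1 (Convexity).** *Let $\mathcal S$ be an analysis regularizer that satisfies (4.1), and let $\chi\in\mathcal C_c^\infty(Q)$. There is a seminorm $p$ on $\mathbb R^n$ such that*

$$\lim_{R\to\infty}\frac1R\int_0^R\mathcal S(\chi\sigma_{r,\zeta})\,dr=p(\zeta)\quad\text{for a.e. }\zeta\in\mathbb R^n .$$

*Proof.* Let $f_z$ be given by Lemma 4.1. Denote by $p^+(z,\zeta)$ and $p^-(z,\zeta)$ the upper and lower limits of $\frac1R\int_0^R\|f_z(\sigma_{r,\zeta})\|\,dr$ as $R\to\infty$. Both are jointly measurable. By Lemma 4.5, for each $z$ they equal $p_{f_z}(\zeta)$ for almost every $\zeta$. In particular, $p_{f_z}(\zeta)$ is the limit of the averages of $p^+(z,\cdot)$ on small balls centred at $\zeta$, so it is jointly measurable too.

By Fubini's theorem, for almost every $\zeta$ we have $p^\pm(z,\zeta)=p_{f_z}(\zeta)$ for almost every $z$. Lemma 4.2 gives

$$\|f_z(\sigma_{r,\zeta})\|\le|\zeta|\,A_{f_z}(\zeta/|\zeta|)\qquad\forall r>0,$$

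and the right-hand side is integrable in $z$ by (4.4). By dominated convergence, for almost every $\zeta$,

$$\operatorname{mean}_r\|L_0\sigma_{r,\zeta}\|_{\mathrm L^1(Z;X)}=\int_Zp_{f_z}(\zeta)\,dz=:p(\zeta)<\infty .$$

The function $p$ is subadditive, absolutely homogeneous and finite on a basis. It is therefore a seminorm. Finally,

$$\|L(\chi\sigma_{r,\zeta})-L_0\sigma_{r,\zeta}\|_{\mathrm L^1(Z;X)}=|(\sigma_{r,\zeta})_B|\,\mathcal S(\chi)\le\mathcal S(\chi)/r,$$

so $\mathcal S(\chi\sigma_{r,\zeta})$ has the same mean. □

**Remark 4.1.** *None of the three restrictions in Theorem 4.1 can simply be dropped.*

- *Exceptional directions occur. For $\mathcal S(u)=\int_0^T|\frac d{dt}\int_\Omega u\,dx|\,dt$ and $\chi\ge0$, the limit is $\frac2\pi|\tau|\int\chi$ if $\xi=0$, and zero otherwise.*
- *Without (4.1), take $\mathcal S(u)=\|\Psi\hat u\|_{\mathrm L^2}$ with $\Psi\ge0$ any continuous, even, one-homogeneous function. The limit is a multiple of $\Psi(\zeta)$, which need not be convex.*
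- *Without a condition on $X$, take for $Z$ a point and for $X$ the completion of $\mathcal C_c^\infty(Q)$ under $\mathcal N$, with the model weights. Proposition 3.2 gives a nonconvex limit.*

## 5. Lower bounds.

### 5.1. The optimal constant.

We now compare Proposition 3.2 with Theorem 4.1.

**Theorem 5.1 (Optimal equivalence constant).** *Assume (3.1). Let $\mathcal S$ be an analysis regularizer, and let $D>0$, $C\ge0$ be such that*

$$\mathcal S(u)-C\|u\|_{\mathrm L^1(Q)}\le F_{\boldsymbol\lambda}\#F_{\boldsymbol\mu}(u)\le D\,\mathcal S(u)+C\|u\|_{\mathrm L^1(Q)}\qquad\forall u\in\mathcal C_c^\infty(Q). \tag{5.1}$$

*Then*

$$D\ge K=\frac{a\kappa-1}{a+\kappa-2}.$$

*Conversely, $\mathcal S=F_{\boldsymbol\lambda\wedge\boldsymbol\mu}$ satisfies (5.1) on all of $\mathrm{BV}(Q)$ with $D=K$ and some $C$. One may take $C=0$ if $\lambda_1-\mu_1$ does not change sign, in particular for constant weights.*

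*Proof.* The converse is Proposition 3.1. Assume (5.1). Since $\mathcal N\le F_{\boldsymbol\lambda}$, Poincaré's inequality for compactly supported functions shows that $\mathcal S$ satisfies (4.1).

Let $0\le\chi\in\mathcal C_c^\infty(Q)$ with $\int\chi=1$, and let $p$ be the seminorm of Theorem 4.1. Insert $u=\chi\sigma_{r,\zeta}$ in (5.1) and take the mean in $r$. The terms of order zero disappear, and Proposition 3.2 gives

$$p(\zeta)\le\omega_\chi(\zeta)\le D\,p(\zeta)$$

for almost every $\zeta$. By continuity this holds for every $\zeta$. Since $p$ is subadditive,

$$\omega_\chi(\tau,\xi)\le D\big(p(\tau,0)+p(0,\xi)\big)\le D\big(\omega_\chi(\tau,0)+\omega_\chi(0,\xi)\big).$$

Let $t_0\in[0,T]$ maximize $\lambda_1/\mu_1$, and let the temporal support of $\chi$ concentrate at $t_0$. With all weights evaluated at $t_0$, we obtain

$$\min\{\lambda_1|\xi|+\lambda_2|\tau|,\ \mu_1|\xi|+\kappa\lambda_2|\tau|\}\le D\big(\lambda_2|\tau|+\min\{\lambda_1,\mu_1\}|\xi|\big).$$

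If $a=1$, the choice $\xi=0$ gives $D\ge1=K$. Otherwise $\lambda_1=a\mu_1$, and we choose $\mu_1|\xi|=\kappa-1$ and $\lambda_2|\tau|=a-1$. Both terms in the minimum on the left equal $a\kappa-1$, and the right-hand side is $D(a+\kappa-2)$. □

In particular, under (3.1), $\mathcal N$ is itself an analysis regularizer if and only if $\lambda_1\le\mu_1$ everywhere. In that case it reduces to $F_{\boldsymbol\lambda}$.

**Remark 5.1 (Isotropic coupling).** *The method also applies to functionals of the type used in [13]. Let $\mathcal N$ be the infimal convolution of the total variations defined by*

$$|\zeta|_{(1)}=\sqrt{\tau^2+\kappa^2|\xi|^2},\qquad|\zeta|_{(2)}=\sqrt{\kappa^2\tau^2+|\xi|^2},\qquad\kappa>1.$$

*Then the infimum of $D$ in (1.5) lies between $\frac12(\kappa+\kappa^{-1})$ and $\frac12(\kappa+1)$.*

*Indeed, let $\omega$ be the minimum of the two norms, and let $|\cdot|_{(0)}$ be the largest norm below $\omega$. The proof of Proposition 3.2 applies with the test fields $h(r\zeta\cdot y)\,\eta\,\omega\,\zeta^{(i)}/|\zeta|_{(i)}$, where $\zeta^{(i)}$ is a dual unit vector that norms $\zeta$ for $|\cdot|_{(i)}$. The proof of Theorem 5.1 then gives $\omega\le D|\cdot|_{(0)}$. For $|\xi|=1$ write*

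$$(1,\xi)=\frac{(\kappa^2,\xi)}{1+\kappa^2}+\frac{(1,\kappa^2\xi)}{1+\kappa^2}.$$

*This shows that $|(1,\xi)|_{(0)}\le2\kappa/\sqrt{1+\kappa^2}$, whereas $\omega(1,\xi)=\sqrt{1+\kappa^2}$. The lower bound follows. For the upper bound, take $\mathcal S(u)=\int_Q|\nabla u|_{(0)}$ and $v=u/2$. The average of the two norms is a norm below $\frac{\kappa+1}2\omega$, hence below $\frac{\kappa+1}2|\cdot|_{(0)}$.*

### 5.2. Linear decompositions.

By [4, Lemma 4.2], every $u$ has an optimal component $v$. For quadratic energies with constant weights on the whole space, the corresponding component is given by a Fourier multiplier. For total variations, every linear rule loses at least the factor $K$.

**Corollary 5.1 (Linear splitting).** *Assume (3.1). Let $\mathcal V:\mathcal C_c^\infty(Q)\to\mathrm{BV}(Q)$ be a linear map such that*

$$F_{\boldsymbol\lambda}(u-\mathcal Vu)+F_{\boldsymbol\mu}(\mathcal Vu)\le D\,\mathcal N(u)\qquad\forall u\in\mathcal C_c^\infty(Q). \tag{5.2}$$

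*Then $D\ge K$. If $\lambda_1-\mu_1$ does not change sign, $D=K$ is attained by $\mathcal Vu=\frac{a-1}{a+\kappa-2}\,u$.*

*Proof.* The last assertion follows from Proposition 3.1. Let $X=\mathbb R^d\times\mathbb R\times\mathbb R^d\times\mathbb R$, normed by the sum of the four Euclidean norms. With $v=\mathcal Vu$, the left-hand side of (5.2) is the total mass of the $X$-valued measure

$$Lu=\big(\lambda_1\mathrm D_x(u-v),\ \mathrm D_t(\lambda_2(u-v)),\ \mu_1\mathrm D_xv,\ \mathrm D_t(\mu_2v)\big).$$

By (5.2), the linear map $L$ is bounded for the norm $\|\nabla u\|_1$, so its range is separable. All the measures $Lu$ are therefore absolutely continuous with respect to one finite measure on $Q$. Passing to densities, $\mathcal S(u)=\|Lu\|/D$ is an analysis regularizer. It satisfies $\mathcal S\le\mathcal N\le D\mathcal S$, and Theorem 5.1 applies. □

### 5.3. Nonlinear features and discretization.

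For scalar $\mathrm L^1$ targets, the bound extends to distances between nonlinear features. It also persists in the limit of fine discretizations. The linearization by invariant means used below is standard; see [3, Chapter 8].

**Corollary 5.2.** *Assume (3.1). Let $V_1\subset V_2\subset\cdots$ be linear subspaces of $\mathrm{BV}(Q)$ such that the norm closure of their union contains $\mathcal C_c^\infty(Q)$. Let $\Phi_j:V_j\to\mathrm L^1(Z_j)$ be arbitrary maps with*

$$\|\Phi_j(u)-\Phi_j(u')\|_1\le\mathcal N(u-u')\le D_j\|\Phi_j(u)-\Phi_j(u')\|_1\qquad\forall u,u'\in V_j.$$

*Then $\liminf_jD_j\ge K$. In particular, every embedding of $(\mathcal C_c^\infty(Q),\mathcal N)$ into a scalar $\mathrm L^1$ space has bi-Lipschitz distortion at least $K$.*

*Proof.* It suffices to show that $D\ge K$ whenever $D_j\le D$ along a subsequence, which we relabel. Take invariant means $\mathfrak m$ and $\mathfrak m'$ on the abelian groups $(V_j,+)$ and $((0,\infty),\times)$. For $u\in V_j$ define

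$$\tilde\rho_j(u)=\mathfrak m_w\|\Phi_j(w+u)-\Phi_j(w)\|_1,\qquad \rho_j(u)=\mathfrak m'_s\,\frac{\tilde\rho_j(su)}s .$$

The averaged quantities lie between $\mathcal N(u)/D$ and $\mathcal N(u)$. By invariance,

$$\tilde\rho_j(u-u')=\mathfrak m_w\|\Phi_j(w+u)-\Phi_j(w+u')\|_1.$$

Hence $\tilde\rho_j$ is even, subadditive and of negative type. The second mean preserves these properties and makes $\rho_j$ positively homogeneous.

The pointwise limit of $(\rho_j)$ along a free ultrafilter is thus a seminorm $\rho$ of negative type on $\bigcup_jV_j$, with $\rho\le\mathcal N\le D\rho$. Since $\mathcal N$ is continuous for the $\mathrm{BV}$ norm, $\rho$ extends to the closure with the same properties. On $\mathcal C_c^\infty(Q)$ it is a norm, by Proposition 3.1. By Theorem 2.1(c), it has there the form $\|Lu\|_{\mathrm L^1}$ with $L$ linear. By separability, the underlying measure can be taken $\sigma$-finite. Theorem 5.1 gives $D\ge K$. □

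## 6. Conclusion.

Under (3.1), we have determined how far the equivalence (1.3) can be improved by changing the comparison functional within the class of analysis regularizers. The optimal ratio is $(a\kappa-1)/(a+\kappa-2)$, and a weighted total variation already attains it, with a term of order zero if $\lambda_1-\mu_1$ changes sign. The reason is that the infimal convolution charges plane waves in a nonconvex way, which no analysis regularizer dominated by the total variation can reproduce.

Some questions remain open. If $\lambda_1-\mu_1$ changes sign and no term of order zero is allowed, we have proved only the lower bound. Corollary 5.2 gives no rate in terms of the mesh size. Finally, our results compare the values of regularizers, and do not estimate the distance between the corresponding reconstructions.
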